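\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newenvironment{restated}[1]{\par\medskip\noindent\textbf{Theorem~\ref{#1}} (Restatement)\textbf{.}\ \itshape}{\par\medskip}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\dists}{\mathfrak{D}}
\newcommand{\srev}{\textnormal{\textsc{SRev}}}
\newcommand{\eabm}{\textnormal{\textsc{EA-BuyManyRev}}}

\title{Buy-Many Mechanisms for Many Subadditive Buyers:\\
The Item Pricing Gap Is $\log m\cdot(\log\log\log m)^{1\pm o(1)}$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Chawla, Rezvan, Teng and Tzamos introduced the ex-ante buy-many revenue as a benchmark for selling $m$ items to many independent buyers. They proved that sequential item pricing approximates it within $O(\log m)$ when the buyers are unit-demand or additive. For subadditive buyers, the worst-case gap was known to lie between $\Omega(\log m)$ and $O(\log^2 m)$.

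We determine this gap up to a factor of $O(\log\log\log\log m)$. For independent buyers with monotone subadditive valuations and any fixed arrival order, non-adaptive buyer-specific item prices give an $O(\log m\cdot\log\log\log m)$ approximation. Conversely, there are i.i.d.\ subadditive buyers for whom every sequential item pricing, even an adaptive and randomized one, loses a factor of $\Omega(\log m\cdot \log\log\log m/\log\log\log\log m)$. In particular, the $O(\log m)$ guarantee does not extend to subadditive buyers.

The upper bound comes from a binary search over allocation probabilities, run on all items in parallel. The lower bound comes from a family of low-value buyers who, under any pricing policy, keep valuable bundles out of reach almost all of the time.
\end{abstract}

\section{Introduction}

When a buyer's values for different items are correlated, no simple mechanism approximates the optimal revenue within any finite factor \cite{BCKW,HN}. The buy-many constraint removes this obstacle by letting the buyer purchase from the menu as often as she likes. For a single buyer and $m$ items, the best buy-many mechanism earns at most $O(\log m)$ times the revenue of the best item pricing, and this bound is tight \cite{BCKW,CTT}. It holds for every class of valuations. This paper asks how much more item pricing loses when many buyers compete for the same items.

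\subsection*{The ex-ante buy-many benchmark}

Chawla, Rezvan, Teng and Tzamos \cite{CRTT} proposed the following benchmark. Each buyer faces her own distribution over buy-many mechanisms, and each item may be sold at most once in expectation. The largest total revenue, denoted $\eabm$, bounds several natural multi-buyer versions of the buy-many constraint.

Their main theorem states that sequential item pricing obtains an $\Omega(1/\log m)$ fraction of $\eabm$ from unit-demand or additive buyers. They left other valuation classes open. Chawla, Christou, Dang, Huang, Kehne and Rezvan \cite{CCDHKR} then gave an $O(\log^2 m)$ approximation for subadditive buyers. The lower bound remained the $\Omega(\log m)$ inherited from a single buyer.

\subsection*{Approximating the benchmark for subadditive buyers}

Our first result replaces the second logarithm of \cite{CCDHKR} by a triple logarithm. Let $\srev_\sigma$ be the optimal revenue of a deterministic sequential item pricing that serves the buyers in order $\sigma$. Its prices may be buyer-specific, but they are all fixed before the sale begins.

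\begin{theorem}\label{thm:upper}
For independent buyers with monotone subadditive valuations over $m$ items, with joint distribution $\dists$, and for every arrival order $\sigma$,
\[
\eabm(\dists)\le O(\log m\cdot\log\log\log m)\,\srev_\sigma(\dists).
\]
\end{theorem}

Our second result shows that the triple logarithm is necessary, up to a lower-order factor. This remains so if the seller chooses the order and changes prices in response to past sales.

\begin{theorem}\label{thm:lower}
For every sufficiently large $m$ there is an instance $\dists$ with $m$ items and i.i.d.\ monotone subadditive buyers in which $\eabm(\dists)$ exceeds the revenue of every adaptive randomized sequential item pricing by a factor of
\[
\Omega\left(\log m\cdot\frac{\log\log\log m}{\log\log\log\log m}\right).
\]
\end{theorem}

Thus the gap for many subadditive buyers is asymptotically larger than the gap for one buyer. For unit-demand and additive buyers the two gaps have the same order.

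\subsection*{Our techniques}

The proofs in \cite{CRTT,CCDHKR} first pass to an ex-ante relaxation of item pricing and then round it. For subadditive buyers each step costs a logarithm in \cite{CCDHKR}, and that paper shows that the second step must cost $\Omega(\sqrt{\log m})$. We therefore work with the buy-many solution directly. Very large payments are rare, so they can be collected almost as if each buyer were alone. The other payments are bounded by the value of a single subadditive function $V$ on the items. We recover this value with common base prices and an independent random markup for each buyer. The markups cost one logarithm.

\textbf{Base prices by binary search.} The base prices must ensure that, whichever items are sold, either those items paid a lot or the remaining ones still offer a lot of utility. D\"utting, Kesselheim and Lucier \cite{DKL} prove such an inequality with loss $O(\log\log m)$. They scan the allocation probabilities $1/2,1/4,1/16,\dots$, using the same probability for all items, and they show that equal probabilities cannot do better in their framework. We let each item run its own binary search over this sequence. One round serves all items at once, so the loss becomes $O(\log\log\log m)$.

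\textbf{Spoilers.} For the lower bound we build a block of items with one valuable buyer type and many types of negligible total value, which we call spoilers. At almost all times, the spoilers' purchases leave no affordable set worth more than $1/k$ of the block. We then add buyers who want groups of blocks, with $\Theta(\log m)$ different group sizes, and who get a $2/k$ share of their value from any single item. Under item prices these buyers settle for the cheapest item, which costs the seller a factor $\Omega(k)$. That one price cannot suit all the group sizes, which costs a further $\Omega(\log m)$. An ex-ante buy-many menu avoids both losses by selling whole groups.

Sections~\ref{sec:base} and~\ref{sec:upper} prove Theorem~\ref{thm:upper}. Section~\ref{sec:lower} and the appendix prove Theorem~\ref{thm:lower}. Section~\ref{sec:discussion} lists what remains open.

\subsection*{Further related work}

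Ex-ante relaxations as a tool for multi-buyer design go back to Alaei \cite{Alaei}. For welfare, posted item prices give a $2$-approximation for fractionally subadditive buyers \cite{FGL} and an $O(\log\log m)$ approximation for subadditive buyers \cite{DKL}. Constant-factor prophet inequalities are known for subadditive buyers \cite{CC,MNPSSS,KMRS}, but they do not use item prices.

Several ingredients of our upper bound are borrowed. Random scaling of the item prices induced by a buy-many menu is due to Chawla, Teng and Tzamos \cite{CTT}, and rare high prices are also treated separately in \cite{CCDHKR}. Balcan, Blum and Mansour \cite{BBM} use a random uniform price to turn utility into revenue, and Chakraborty, Huang and Khanna \cite{CHK} redraw it for each buyer. Our accounting of revenue and utility follows \cite{FGL}. The duality step and the squaring of probabilities come from \cite{DKL}. Assadi, Kesselheim and Singla \cite{AKS} use an item-by-item binary search, over prices, to design truthful auctions.

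In the lower bound, the valuable type is defined by a covering number. This is a common source of hard subadditive instances \cite{BR,CZ,KMRS}. One counting step is the set-pair argument of Tuza \cite{Tuza}. The tags in the appendix play a role similar to that of the high-girth digraphs of \cite{AHLNVW}, in which every small set of vertices is dominated.

\section{Definitions}

There are $m$ items, each in unit supply, and $n$ buyers. Buyer $i$ has a valuation $v_i:2^{[m]}\to\R_+$ drawn from $\mathcal D_i$, and $\dists=\mathcal D_1\times\dots\times\mathcal D_n$. For a vector $c$ and a set $A$, write $c(A)=\sum_{j\in A}c_j$. We write $\log$ for the base-two logarithm, and asymptotic bounds refer to $m\to\infty$.

\paragraph{Subadditive Buyers} All valuations are monotone and satisfy $v(\emptyset)=0$. A valuation is subadditive if $v(A\cup A')\le v(A)+v(A')$ for all $A,A'$. A buyer's values for different sets may be arbitrarily correlated. Buyers maximize value minus payment and break ties by an arbitrary fixed rule.

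\paragraph{Buy-Many Mechanisms} A lottery $\lambda$ is a distribution over sets of items. We write $\lambda_j$ for the probability that it contains $j$, and $v(\lambda)$ for its expected value. A buy-many mechanism is a menu of priced lotteries from which the buyer may purchase repeatedly and adaptively, keeping the union of the outcomes. Equivalently, it is a pricing $p$ of lotteries under which a single purchase is always optimal \cite{CTT}.

Given such a $p$, let $q_j=\inf_{\lambda:\lambda_j>0}p(\lambda)/\lambda_j$, with $q_j=\infty$ if $j$ is never offered. A buyer can obtain $j$ at expected cost arbitrarily close to $q_j$ by repeating one lottery. So the lottery $\lambda$ chosen by type $v$ satisfies
\begin{equation}\label{eq:buymany}
v(\lambda)-p(\lambda)\ge \max_A\,\bigl(v(A)-q(A)\bigr)
\qquad\text{and}\qquad
\sum_{j:\lambda_j>0} q_j\lambda_j\le m\,p(\lambda).
\end{equation}

\paragraph{Ex-Ante Revenue} An ex-ante solution gives each buyer $i$ a random buy-many pricing, independent of $v_i$. Let $\pi_i$ be the price of the lottery she chooses, and let $S_i$ be its outcome. The solution is feasible if $\sum_i\Pr[j\in S_i]\le1$ for every $j$. Then $\eabm(\dists)$ is the supremum of $\sum_i\E[\pi_i]$ over feasible solutions.

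\paragraph{Sequential Item Pricings} Buyers arrive one at a time. Each sees a price vector in $[0,\infty]^m$ and buys a favorite set of unsold items. We let $\srev_\sigma(\dists)$ be the supremum of the expected revenue when the order is $\sigma$ and all $n$ vectors are fixed in advance. Drawing the vectors at random in advance cannot exceed this supremum. In an \emph{adaptive} pricing, the next buyer and her prices may depend on the entire past.

\paragraph{Log-Uniform Prices} A random variable $\gamma$ is log-uniform on $[\gamma_0,\gamma_1]$ if its density is $1/(\gamma\ln(\gamma_1/\gamma_0))$. Let $u(\gamma)=\max_A(a_A-\gamma b_A)$ be a maximum of finitely many affine functions, and let $A_\gamma$ be any maximizer. Then $u'(\gamma)=-b_{A_\gamma}$ at all but finitely many points. As in \cite{CTT}, integrating gives
\begin{equation}\label{eq:envelope}
\E\bigl[\gamma\, b_{A_\gamma}\bigr]=\frac{u(\gamma_0)-u(\gamma_1)}{\ln(\gamma_1/\gamma_0)} .
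\end{equation}

\section{Base Prices for a Subadditive Function}\label{sec:base}

This section concerns one fixed set function. Put
\[
r=\lceil\log(2+\log\log 2m)\rceil,\qquad \alpha=15r=O(\log\log\log m).
\]

\begin{theorem}\label{thm:base}
For every monotone subadditive $V:2^{[m]}\to\R_+$ with $V(\emptyset)=0$, there is $c\in\R_+^m$ such that for all $T\subseteq[m]$,
\[
c(T)+\max_{A\subseteq[m]\setminus T}\bigl(V(A)-c(A)\bigr)\ge \frac{V([m])}{\alpha}.
\]
\end{theorem}

We argue by contradiction. If the theorem fails, then $\delta=V([m])/\alpha$ is positive. Both terms on the left are nonnegative, so every $c\in\R^m_+$ has a set $T(c)$ with
\begin{equation}\label{eq:fail}
c(T(c))\le\delta
\qquad\text{and}\qquad
V(A)\le\delta+c(A)\ \text{ for all $A$ disjoint from $T(c)$}.
\end{equation}
From this we derive a test that can be applied to any vector $x$ of probabilities. The test splits the items into two parts. The first part can be thinned to probabilities $x$ while losing only $O(\delta)$ in value. In the second part, every random set with probabilities $O(x)$ is worth only $O(\delta)$. Binary search then finds, for each item, two adjacent probabilities at which the answer changes.

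\begin{lemma}\label{lem:test}
Assume \eqref{eq:fail}. For every $x\in(0,1]^m$ there are a set $Z$, a vector $P\in\R^m_+$ with $P\cdot x\le\delta$, and a random set $T$ with $\Pr[j\in T]\le x_j$ for all $j$, such that
\begin{enumerate}
\item[(a)] $\E[V(Z\setminus T)]\le2\delta$, and
\item[(b)] $V(A)\le\delta+P(A)$ for every $A$ disjoint from $Z$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $K=\{c\in\R^m_+:c\cdot x\le\delta\}$. We claim that some convex combination of the finitely many vectors $\one_{T(c)}$, $c\in K$, is at most $x$ in every coordinate. If not, a hyperplane strictly separates their convex hull from $\{y\in\R^m:y\le x\}$. This gives a nonzero $c^*\ge0$ with $c^*(T(c))>c^*\cdot x$ for all $c\in K$. Scale $c^*$ so that $c^*\cdot x=\delta$. Then $c^*\in K$ and $c^*(T(c^*))>\delta$, contrary to \eqref{eq:fail}.

So there is a finitely supported random $c\in K$ for which $T=T(c)$ has the required probabilities. Let $P=\E[c]\in K$ and $Z=T(P)$. Part (b) is \eqref{eq:fail} applied to $P$. Since $Z$ is deterministic, \eqref{eq:fail} also gives
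\[
\E[V(Z\setminus T)]\le\delta+\E[c(Z)]=\delta+P(Z)\le2\delta.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:base}]
Assume \eqref{eq:fail}. Let $L=2^r$ and $z_\ell=2^{-2^{\ell-1}}$ for $1\le\ell\le L$. Thus $z_1=1/2$, $z_{\ell+1}=z_\ell^2$, and $z_L\le1/(2m)$.

Each item $j$ starts with $(a_j,b_j)=(0,L)$. In round $s=1,\dots,r$, put $\ell_j=(a_j+b_j)/2$ and apply Lemma~\ref{lem:test} to the vector $x^s_j=z_{\ell_j}$. This gives $Z_s$, $P_s$ and a distribution over sets. Set $a_j=\ell_j$ if $j\in Z_s$, and set $b_j=\ell_j$ otherwise. The search is deterministic and ends with $b_j=a_j+1$. From now on $a_j$ and $b_j$ denote the final values.

For each $s$, draw two independent sets $T_s,T'_s$ from the distribution of round $s$. Let $X$ be the set of items that lie in none of the $2r$ sets $Z_s\setminus T_s$ and $Z_s\setminus T'_s$. By subadditivity and part (a),
\begin{equation}\label{eq:residual}
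V([m])\le4r\delta+\E[V(X)].
\end{equation}
If $a_j\ge1$, some round $s$ had $j\in Z_s$ and $x^s_j=z_{a_j}$. Then $j\in X$ requires $j\in T_s\cap T'_s$, so $\Pr[j\in X]\le z_{a_j}^2=z_{b_j}$. If $a_j=0$, then $\Pr[j\in X]\le1=2z_{b_j}$.

Let $M_0$ be the set of items with $b_j=L$. These items have $a_j\ge1$, so $X$ meets $M_0$ with probability at most $mz_L\le1/2$. Hence $\E[V(X\cap M_0)]\le V([m])/2$.

For $s\ge1$, let $M_s$ be the set of items whose $b_j$ was last changed in round $s$. Such an item lies outside $Z_s$ and has $\Pr[j\in X]\le 2z_{b_j}=2x^s_j$. By part (b),
\[
\E[V(X\cap M_s)]\le\delta+2P_s\cdot x^s\le3\delta.
\]
The sets $M_0,\dots,M_r$ partition $[m]$. So \eqref{eq:residual} gives $V([m])\le7r\delta+V([m])/2$, that is, $V([m])\le14r\delta$. This contradicts $V([m])=15r\delta>0$.
\end{proof}

\section{Approximation via Sequential Item Pricing}\label{sec:upper}

We now turn the base prices into revenue.

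\begin{restated}{thm:upper}
For independent monotone subadditive buyers and every order $\sigma$,
$\eabm(\dists)\le O(\log m\cdot\log\log\log m)\,\srev_\sigma(\dists)$.
\end{restated}

Fix a feasible ex-ante solution with positive revenue, and a finite number $B$ with $0<B\le\sum_i\E[\pi_i]$. Let $H=2mB$. Call buyer $i$ \emph{high} if $v_i(\{j\})\ge B$ for some item $j$. The main case is
\begin{equation}\label{eq:rare}
\Pr[\text{some buyer is high}]\le1/2 .
\end{equation}
The next two lemmas collect the parts of the payments above and below $H$.

\begin{lemma}\label{lem:tail}
If \eqref{eq:rare} holds, then $\srev_\sigma(\dists)\ge\sum_i\E[(\pi_i-H)_+]/(4\ln2m)$.
\end{lemma}

\begin{proof}
Independently for each buyer, draw her buy-many pricing $p$ and let $q$ be the vector in \eqref{eq:buymany}. Draw $\gamma$ log-uniformly from $[1/(2m),1]$, and offer her item $j$ at price $B+\gamma q_j$.

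Suppose all items are available. Fix her valuation $v$ and the pricing $p$. Let $\lambda$ be her choice under $p$, let $\pi=p(\lambda)$, and let $u(\gamma)$ be her utility under our prices. The two parts of \eqref{eq:buymany} give
\[
u(1)\le v(\lambda)-\pi,\qquad u\bigl(1/(2m)\bigr)\ge v(\lambda)-mB-\pi/2 .
\]
For the second bound, she could buy a set drawn from $\lambda$. When she buys $A_\gamma$ she pays at least $\gamma q(A_\gamma)$. By \eqref{eq:envelope}, her expected payment is at least $(\pi-H)_+/(2\ln2m)$.

A buyer who is not high has $v(A)<B|A|$ for all nonempty $A$, so she buys nothing. Hence each buyer finds all items available with probability at least $1/2$. This event is independent of her own valuation and prices. Summing over the buyers proves the lemma.
\end{proof}

\begin{lemma}\label{lem:core}
If \eqref{eq:rare} holds and $\sum_i\E[\min(\pi_i,H)]\ge B/2$, then
\[
\srev_\sigma(\dists)\ge\frac{B}{8\alpha\ln(1+16\alpha m^2)}.
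\]
\end{lemma}

\begin{proof}
We first merge the buyers into one function. Define a random set $\hat S_i$ using an independent fair coin. On tails it is empty. On heads it is $[m]$ if buyer $i$ is high, and $S_i$ otherwise. By independence and \eqref{eq:rare}, $\sum_i\Pr[i\text{ is high}]\le\ln2<1$. Therefore
\begin{equation}\label{eq:supply}
\sum_i\Pr[j\in\hat S_i]\le1\quad\text{for every }j.
\end{equation}
The function
\[
V(A)=\sum_i\E\bigl[\min\bigl(v_i(\hat S_i\cap A),H\bigr)\bigr]
\]
is monotone and subadditive. For a buyer who is not high, the cap $H$ never binds and her lottery is worth at least $\pi_i$. For a high buyer, $v_i([m])\ge\pi_i$. It follows that $V([m])\ge\frac12\sum_i\E[\min(\pi_i,H)]\ge B/4$.

Take $c$ from Theorem~\ref{thm:base}. Let $\gamma_0=B/(8\alpha m)$ and $\kappa=\ln(1+H/\gamma_0)=\ln(1+16\alpha m^2)\ge1$. Offer item $j$ to buyer $i$ at price $c_j+\gamma_i$, where the $\gamma_i$ are independent and log-uniform on $[\gamma_0,\gamma_0+H]$.

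Fix $v_i$ and the set $Y_i$ of items available to buyer $i$, and let $u(\gamma)$ be her utility at markup $\gamma$. Either $u(\gamma_0+H)=0$, or she buys at least one item throughout the range. In both cases $u(\gamma_0)-u(\gamma_0+H)\ge\min(u(\gamma_0),H)$. By \eqref{eq:envelope}, the markup she pays is in expectation at least
\begin{equation}\label{eq:markup}
\frac1\kappa\max_{A\subseteq Y_i}\Bigl(\min(v_i(A),H)-c(A)-\gamma_0|A|\Bigr).
\end{equation}

Consider an independent copy of the whole sale, with available sets $Y'_i$ and final sold set $T'$. Let $A'$ maximize $V(A)-c(A)$ over $A\subseteq[m]\setminus T'$, so that $A'\subseteq Y_i'$ for all $i$. Since $Y_i$ is independent of $v_i$, replacing it by $Y'_i$ does not change the expectation of \eqref{eq:markup}. Now take $A=\hat S_i\cap A'$ and sum over $i$. The set $A'$ is independent of $(v_i,\hat S_i)$. So by \eqref{eq:supply}, the markups earn at least $(\E[V(A')-c(A')]-\gamma_0m)/\kappa$.

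The base prices earn $\E[c(T')]$. As $\kappa\ge1$, the total revenue is at least
\[
\frac{\E[c(T')+V(A')-c(A')]-\gamma_0m}{\kappa}
\ge\frac1\kappa\left(\frac{B}{4\alpha}-\frac{B}{8\alpha}\right)=\frac B{8\alpha\kappa}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
If \eqref{eq:rare} fails, price every item at $B/2$. Some item sells whenever a buyer is high, so the revenue is at least $B/4$. Otherwise, write $\pi_i=(\pi_i-H)_+ +\min(\pi_i,H)$. One of the two parts has total expectation at least $B/2$, and Lemma~\ref{lem:tail} or Lemma~\ref{lem:core} applies. In every case $B\le O(\alpha\log m)\,\srev_\sigma(\dists)$. Taking the supremum over $B$ and over feasible solutions completes the proof.
\end{proof}

The argument loses nothing asymptotically on the classes treated in \cite{CRTT}. For unit-demand or additive buyers, $V$ is fractionally subadditive, so there is a nonnegative additive $a\le V$ with $a([m])=V([m])$. The prices $c=a/2$ then satisfy Theorem~\ref{thm:base} with $\alpha=2$, and we recover the $O(\log m)$ bound.

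\section{A Superlogarithmic Gap}\label{sec:lower}

We next show that no analysis can remove the extra factor.

\begin{restated}{thm:lower}
For all sufficiently large $m$ there are i.i.d.\ monotone subadditive buyers for whom every adaptive randomized sequential item pricing loses a factor of $\Omega(\log m\cdot\log\log\log m/\log\log\log\log m)$ against $\eabm$.
\end{restated}

The instance consists of many copies of one block. A block is a set $U$ of items together with finitely many valuations $g$ on $U$, the \emph{spoilers}, each with a rate $\mu_g>0$.

An \emph{$n$-step sale} of the block, for $n\ge\sum_g\mu_g$, runs as follows. At each step the seller posts $p\in[0,\infty]^U$, with price $\infty$ on every sold item. The vector may be random and may depend on the past. Then, independently of $p$ and the past, spoiler $g$ arrives with probability $\mu_g/n$ and buys a favorite set. If no spoiler arrives, an arbitrary set of items may be sold.

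\begin{theorem}\label{thm:block}
There is an absolute constant $C\ge1$ with the following property. For every integer $k\ge2$ and every $\varepsilon\in(0,1)$, there are a block $U$ with $\log|U|\le2^{k^{Ck}}\log(2/\varepsilon)$ and a monotone subadditive valuation $w$ with $w(U)=1$, such that:
\begin{enumerate}
\item[(a)] Every spoiler is monotone and subadditive with $g(U)\le1$, and $\sum_g\mu_g\,g(U)\le\varepsilon$.
\item[(b)] Call the block \emph{open} at a step if some $A\subseteq U$ has $p(A)\le1$ and $w(A)>1/k$. In every $n$-step sale, the expected number of steps at which the block is open is at most $\varepsilon n$.
\end{enumerate}
\end{theorem}

The construction is in the appendix. Here we use only its statement.

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Set
\[
J=\left\lfloor\frac{\log m}6\right\rfloor,\qquad
k=\left\lfloor\frac{\log\log\log m}{2C\log\log\log\log m}\right\rfloor,\qquad
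\varepsilon=\frac1{k^2J}.
\]
For large $m$ we have $k\ge5$ and $k^{Ck}\le\sqrt{\log\log m}$. So the block of Theorem~\ref{thm:block} has at most $\sqrt m$ items. Take $M=8^J\le\sqrt m$ copies $U_\beta$, indexed by $\beta\in\{0,1\}^{3J}$. Any remaining items have no value to anyone, and we ignore them.

For each $t\in[J]$, partition the index set into the subcubes whose free coordinates are $\{1,\dots,t\}\cup\{J+t,2J+t\}$. Call these the \emph{groups} of scale $t$. They have size $b_t=2^{t+2}$, and each block lies in $J$ groups. Distinct groups $S,S'$ satisfy $|S\cap S'|\le|S'|/4$. For each group $S$, define $v_S(\emptyset)=0$ and
\[
v_S(A)=\max\Bigl\{\sum_{\beta\in S}w(A\cap U_\beta),\ \frac{2|S|}k\Bigr\}\quad\text{for }A\ne\emptyset .
\]
This is the maximum of two monotone subadditive functions, so it is monotone and subadditive. Its largest value is $|S|$.

Each of the $n$ buyers has type $v_S$ with probability $1/(Jn)$, for each group $S$. She has type $A\mapsto g(A\cap U_\beta)$ with probability $\mu_g/n$, for each spoiler $g$ and block $\beta$. Otherwise her valuation is zero. We take $n$ large enough for these probabilities to sum to at most one.

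\emph{The benchmark is at least $M/2$.} For each group $S$, offer all items in its blocks as one bundle at price $|S|/2$. A buyer may purchase any number of bundles, so this is a buy-many mechanism. Spoilers buy nothing, since every price is at least $4$.

Type $v_S$ gets her full value, and utility $|S|/2$, from her own bundle. Any other bundle $S'$ costs $|S'|/2$ and adds at most $|S'|/4$ to the sum in $v_S$. So without her own bundle her utility is at most $2|S|/k<|S|/2$. She therefore buys exactly her own bundle. Each item is sold once in expectation, and the revenue is $\sum_t (M/b_t)(1/J)(b_t/2)=M/2$.

\emph{Item pricing earns at most $6M/(kJ)$.} The buyers are i.i.d., so under any adaptive pricing each block undergoes an $n$-step sale. By part (a), spoilers pay at most $\varepsilon M$ in expectation. Now suppose type $v_S$ buys $A\neq\emptyset$. There are two cases.

First suppose $v_S(A)=2|S|/k$. Any single item is worth at least this much. So she pays exactly the lowest available item price $p_{\min}$, and $p_{\min}\le2|S|/k$. Given the prices at a step, the expected revenue from such purchases is at most
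\[
\sum_{t:\ b_t\ge kp_{\min}/2}\frac{M}{b_tJn}\,p_{\min}\le\frac{4M}{kJn},
\]
because the $b_t$ double. Over all steps this is at most $4M/(kJ)$.

Now suppose $v_S(A)>2|S|/k$. Then $p(A\cap U_\beta)\le1$ for each $\beta\in S$, since otherwise she would gain by dropping that block. Each block that is not open thus contributes at most $1/k$ to her value. Hence more than $|S|/k$ blocks of $S$ are open. She pays at most $|S|$, which is less than $k$ times the number of open blocks in $S$. A given block belongs to the arriving buyer's group with probability $1/n$, independently of the prices. By part (b), these purchases earn at most $k\varepsilon M$ in expectation.

The total is at most $\varepsilon M+4M/(kJ)+k\varepsilon M\le6M/(kJ)$. The gap is therefore at least $kJ/12$, as required.
\end{proof}

\section{Discussion}\label{sec:discussion}

\textbf{The Remaining Gap.} Our bounds differ by a factor of $O(\log\log\log\log m)$. In the upper bound, $k$ rounds of search handle $2^k$ levels. In the lower bound, forcing a loss of $k$ takes $k^{O(k)}$ levels. We do not know which rate is correct.

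\textbf{Computation and Other Mechanisms.} Theorem~\ref{thm:upper} is an existence result, and we do not give an efficient algorithm for the prices. Theorem~\ref{thm:lower} concerns item prices only. It leaves open whether another simple sequential buy-many mechanism achieves $O(\log m)$ for subadditive buyers.

\begin{thebibliography}{99}
\small
\bibitem{Alaei} S. Alaei. Bayesian combinatorial auctions: Expanding single buyer mechanisms to many buyers. \emph{SIAM Journal on Computing}, 43(2), 2014.
\bibitem{AHLNVW} Y. Anbalagan, H. Huang, S. Lovett, S. Norin, A. Vetta, and H. Wu. Large supports are required for well-supported Nash equilibria. In \emph{APPROX/RANDOM}, 2015.
\bibitem{AKS} S. Assadi, T. Kesselheim, and S. Singla. Improved truthful mechanisms for subadditive combinatorial auctions: Breaking the logarithmic barrier. In \emph{SODA}, 2021.
\bibitem{BBM} M.-F. Balcan, A. Blum, and Y. Mansour. Item pricing for revenue maximization. In \emph{EC}, 2008.
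\bibitem{BR} K. Bhawalkar and T. Roughgarden. Welfare guarantees for combinatorial auctions with item bidding. In \emph{SODA}, 2011.
\bibitem{BCKW} P. Briest, S. Chawla, R. Kleinberg, and S. M. Weinberg. Pricing lotteries. \emph{Journal of Economic Theory}, 156, 2015.
\bibitem{CHK} T. Chakraborty, Z. Huang, and S. Khanna. Dynamic and non-uniform pricing strategies for revenue maximization. In \emph{FOCS}, 2009.
\bibitem{CCDHKR} S. Chawla, D. Christou, T. Dang, Z. Huang, G. Kehne, and R. Rezvan. A multi-dimensional online contention resolution scheme for revenue maximization. In \emph{SODA}, 2025. arXiv:2404.14679.
\bibitem{CRTT} S. Chawla, R. Rezvan, Y. Teng, and C. Tzamos. Buy-many mechanisms for many unit-demand buyers. In \emph{WINE}, 2023. arXiv:2204.01962.
\bibitem{CTT} S. Chawla, Y. Teng, and C. Tzamos. Buy-many mechanisms are not much better than item pricing. In \emph{EC}, 2019. arXiv:1902.10315.
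\bibitem{CC} J. Correa and A. Cristi. A constant factor prophet inequality for online combinatorial auctions. In \emph{STOC}, 2023.
\bibitem{CZ} A. Cristi and J. Zhang. The optimal competitive ratio for subadditive online combinatorial auctions is less than 1/2. arXiv:2611.24920, 2026.
\bibitem{DKL} P. D\"utting, T. Kesselheim, and B. Lucier. An $O(\log\log m)$ prophet inequality for subadditive combinatorial auctions. In \emph{FOCS}, 2020. arXiv:2004.09784.
\bibitem{FGL} M. Feldman, N. Gravin, and B. Lucier. Combinatorial auctions via posted prices. In \emph{SODA}, 2015.
\bibitem{HN} S. Hart and N. Nisan. Selling multiple correlated goods: Revenue maximization and menu-size complexity. \emph{Journal of Economic Theory}, 183, 2019.
\bibitem{KMRS} T. Kroll, C. MacRury, R. Reiffenh\"auser, and S. M. Sundaram. An efficient 1/4-competitive prophet inequality for subadditive combinatorial allocations. arXiv:2612.11643, 2026.
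\bibitem{MNPSSS} C. MacRury, R. Neogi, K. Pashkovich, S. Singla, S. M. Sundaram, and C. Swamy. Efficient algorithms for online subadditive combinatorial allocations. arXiv:2610.09050, 2026.
\bibitem{Tuza} Z. Tuza. Inequalities for two set systems with prescribed intersections. \emph{Graphs and Combinatorics}, 3, 1987.
\end{thebibliography}

\appendix
\section{Proof of Theorem~\ref{thm:block}}

The block carries a large family of random subsets, indexed by tags. A spoiler buys almost all of the cheap items in one of these subsets. Her choice of subset encodes which other subsets are correlated with her purchase.

We will call a set small if it is affordable at a typical step of a sale. The main claim is that $k$ small sets cannot cover the block, even if they come from different sales. The valuation $w$ is then a covering number.

\subsection{Tags and cells}

Let
\[
R=5k^2,\qquad N=2R^k,\qquad D=2^N,\qquad W_0=\lceil4^D/\varepsilon\rceil .
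\]
For $h=1,\dots,N$ let
\[
\Lambda_h=W_{h-1}^{11D},\qquad \rho_h=W_{h-1}^{-12D},\qquad W_h=\rho_h^{-D}.
\]
Finally let $s=W_N^9$, $Q=W_N^{9k+4}$ and $\xi=W_N^{-2}$. We will use the bounds
\[
W_0\ge8kN,\qquad \sum_{h=1}^N\frac1{W_{h-1}}\le\frac2{W_0},\qquad 1+\Lambda_1+\dots+\Lambda_h\le W_h .
\]

A \emph{tag} $f$ consists of a level $h\in[N]$, a label $a\in[Q]$, and lists $L_1(f),\dots,L_k(f)\subseteq[Q]$ with $|L_\ell(f)|\le s^\ell$. We write $\rho_f=\rho_h$. The tag $f$ \emph{records} $f'$ if the label of $f'$ is in $L_1(f)$ and $L_\ell(f')\subseteq L_{\ell+1}(f)$ for all $\ell<k$. Two properties follow.
\begin{enumerate}
\item[(T1)] For any level, any label and any set $I$ of at most $s$ tags, some tag with that level and label records every member of $I$. Its first list consists of the labels in $I$, and its later lists are the required unions.
\item[(T2)] If each tag in $f_0,\dots,f_\ell$ records the next, where $1\le\ell\le k$, then the label of $f_\ell$ lies in $L_\ell(f_0)$.
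\end{enumerate}

A \emph{cell} is a set of at most $D$ tags. It is an \emph{$h$-cell} if all its tags have level at most $h$. Thus every cell is an $N$-cell, and the only $0$-cell is $\emptyset$. Given subsets $U_f\subseteq U$, one for each tag, define the \emph{density} of $\phi:U\to[0,1]$ on a cell $\tau$ by
\[
d(\phi,\tau)=\frac1{|U|}\sum_{j\in U}\phi(j)\chi_\tau(j),\qquad
\chi_\tau=\prod_{f\in\tau}\frac{\one_{U_f}}{\rho_f}.
\]
We identify sets with their indicator functions. Note that $0\le\chi_\tau\le W_h$ for every $h$-cell $\tau$. The next lemma says that each function's density depends on few tags.

\begin{lemma}\label{lem:junta}
There are a set $U$ of size $W_N^{O(k)}$ and subsets $U_f$ such that:
\begin{enumerate}
\item[(a)] $3/4\le d(U,\tau)\le5/4$ for every cell $\tau$.
\item[(b)] For every $0\le h\le N$ and $\phi:U\to[0,1]$, there is a set $I_h(\phi)$ of at most $W_h^9$ tags with the following property. If two $h$-cells $\tau,\tau'$ have the same intersection with $I_h(\phi)$, then $|d(\phi,\tau)-d(\phi,\tau')|\le W_h^{-2}$.
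\end{enumerate}
\end{lemma}

\begin{proof}
Put each item in each $U_f$ independently with probability $\rho_f$. For a cell $\omega$, let $\psi_\omega=\prod_{f\in\omega}(\one_{U_f}/\rho_f-1)$. Then $\chi_\tau=\sum_{\omega\subseteq\tau}\psi_\omega$, and $|\psi_\omega|\le W_h$ for $h$-cells. Write $\langle\cdot,\cdot\rangle$ for the average of the product over $U$.

For $\omega\ne\omega'$, the variables $\psi_\omega(j)\psi_{\omega'}(j)$ are independent across $j$, have mean zero, and are bounded by $W_N^2$ in absolute value. There are at most $NQ(Q+1)^{2s^k}$ tags, so the logarithm of the number of pairs of cells is $W_N^{O(k)}$. By Hoeffding's inequality and a union bound, some outcome with $|U|=W_N^{O(k)}$ satisfies
\[
|\langle\psi_\omega,\psi_{\omega'}\rangle|\le W_N^{-6}/2\quad\text{for all cells }\omega\neq\omega'.
\]
Fix this outcome. Taking $\omega'=\emptyset$ gives $|d(U,\tau)-1|\le2^DW_N^{-6}\le1/4$, which is (a).

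For (b), put $W=W_h$. Call an $h$-cell $\omega$ heavy if $|\langle\phi,\psi_\omega\rangle|>W^{-3}$, and suppose there are $y$ heavy cells. Apply the Cauchy--Schwarz inequality to $\phi$ and a suitably signed sum of their functions $\psi_\omega$. This gives
\[
y^2W^{-6}\le yW^2+y^2W^{-6}/2,
\]
so $y\le2W^8$. Let $I_h(\phi)$ be the union of the heavy cells. It has at most $2DW^8\le W^9$ tags. The expansions of $d(\phi,\tau)$ and $d(\phi,\tau')$ share all terms with $\omega\subseteq I_h(\phi)$. The other terms contribute at most $2^{D+1}W^{-3}\le W^{-2}$ to the difference.
\end{proof}

Since $\log W_N=(12D^2)^N\log W_0$, we have $\log|U|\le2^{O(N^2)}\log(2/\varepsilon)$. As $N=k^{O(k)}$, this is the size bound of Theorem~\ref{thm:block}.

\subsection{The spoilers}

A set $X\subseteq U_f$ is \emph{admissible} for $f$ if
\begin{equation}\label{eq:admissible}
d(X,\tau\cup\{f'\})\ge d(X,\tau)-\xi
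\end{equation}
for every cell $\tau\ni f$ with $|\tau|<D$ and every tag $f'$ that $f$ does not record. The empty set is always admissible. Also, for any $Y\subseteq U$, the set $Y\cap U_f$ is admissible whenever $f$ records all of $I_N(Y)$. Indeed, it has the same density as $Y$ on cells containing $f$, so Lemma~\ref{lem:junta}(b) applies.

Let $\theta_h=W_{h-1}^2/|U|$ and $G_h=2\theta_h\rho_h|U|$. For each level $h$ and label $a$, let $\mathcal F_{h,a}$ be the set of tags with that level and label. The spoiler $g_{h,a}$ has rate $\Lambda_h/Q$. Her value for $A\ne\emptyset$ is
\[
g_{h,a}(A)=G_h+\max\bigl\{\theta_h|X| : X\subseteq A\text{ is admissible for some }f\in\mathcal F_{h,a}\bigr\}.
\]
Lemma~\ref{lem:junta}(a) gives $|U_f|\le2\rho_h|U|$. So this monotone function takes values in $[G_h,2G_h]$ on nonempty sets, and it is therefore subadditive. Moreover $2G_h\le1$ and
\[
\sum_h2G_h\Lambda_h=\sum_h4W_{h-1}^{2-D}\le2/W_0\le\varepsilon .
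\]
This proves part (a) of Theorem~\ref{thm:block}.

Suppose $g_{h,a}$ arrives at prices $p$. Consider the maximum of $\theta_h|X|-p(X)$ over pairs $(f,X)$ with $f\in\mathcal F_{h,a}$ and $X$ admissible for $f$. Her purchase contains the set $X$ of some maximizing pair. If the maximum is zero, take $X=\emptyset$. Otherwise she can get utility $G_h$ plus the maximum, so she buys a nonempty set, and the pair that determines its value must be a maximizer.

Fix such a pair and call $(h,p,f,X)$ her \emph{visit}. Let
\[
C_h(p)=\{j\in U:p_j\le\theta_h/2\}
\]
be the set of items that are cheap at level $h$.

A \emph{history} is any finite sequence of tuples $(h,p,f,X)$ in which $f$ has level $h$, $X$ is admissible for $f$, and the sets $X$ are pairwise disjoint. The visits of a sale form a history, and we call the entries of any history visits. A history is \emph{regular} if each visit satisfies:
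\begin{enumerate}
\item[(R1)] $d(X,\tau\cup\{f\})\ge d(C_h(p),\tau)-1/W_0$ for every $(h-1)$-cell $\tau$ with $|\tau|<D$.
\item[(R2)] The label of $f$ appears in no list of the tag of an earlier visit.
\end{enumerate}
Every prefix of a regular history is regular.

\begin{lemma}\label{lem:regular}
The history of any $n$-step sale is regular with probability at least $1-1/W_0$.
\end{lemma}

\begin{proof}
Consider a visit $(h,p,f,X)$ with label $a$. Write $Z=C_h(p)$ and $\phi(j)=(1-p_j/\theta_h)_+$. We first show that (R1) holds if no tag in $I_N(\phi)\cup I_N(Z)$ has label $a$.

Let $Y=\{j:p_j\le\theta_h\}$. By (T1), some $f^*\in\mathcal F_{h,a}$ records all of $I_N(Y)$, so $Y\cap U_{f^*}$ is admissible for $f^*$. Measure the objective $\theta_h|X|-p(X)$ in units of $\theta_h\rho_h|U|$. The pair $(f^*,Y\cap U_{f^*})$ achieves $d(\phi,\{f^*\})$. Since $\phi\ge1/2$ on $Z$, the maximizing pair $(f,X)$ achieves at most
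\[
d(\phi,\{f\})-\tfrac12\,d(Z\setminus X,\{f\}).
\]
Neither $f$ nor $f^*$ lies in $I_N(\phi)$, so $d(Z\setminus X,\{f\})\le2\xi$. Now let $\tau$ be as in (R1). Using $f\notin I_N(Z)$ and $\chi_\tau\le W_{h-1}$, we get
\[
d(X,\tau\cup\{f\})\ge d(Z,\tau\cup\{f\})-2\xi W_{h-1}\ge d(Z,\tau)-3\xi W_{h-1}\ge d(Z,\tau)-1/W_0 .
\]

So a visit with $y$ predecessors satisfies (R1) and (R2) unless its label lies in a set of at most $2s+2s^ky\le2s^k(1+y)$ labels. This set is determined by the past, the prices and the level. Given these, the label is uniform on $[Q]$. With $\Lambda=\sum_h\Lambda_h$, the expected number of visits is $\Lambda$, and the expected number of pairs of visits is at most $\Lambda^2/2$. The failure probability is at most
\[
\frac{2s^k(\Lambda+\Lambda^2/2)}{Q}\le\frac{2s^kW_N^2}{Q}\le\frac1{W_0}.\qedhere
\]
\end{proof}

\subsection{Familiar prices}

The seller need never repeat a price vector. We show that most vectors nevertheless resemble ones that spoilers have already seen.

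Fix a history. A visit of level $h$ is \emph{recent} if no visit of a lower level comes after it. An \emph{$h$-challenge} for a price vector $p$ is a pair $(\tau,F)$ such that
\begin{itemize}
\item $\tau$ is an $(h-1)$-cell with $|\tau|\le2^{h-1}-1$ and $d(C_h(p),\tau)\ge1/(2k)$, and
\item $F$ is a set of at most $NW_{h-1}^9$ tags, disjoint from $\tau$.
\end{itemize}
An \emph{answer} consists of a recent visit $(h,p',f,X)$ and an $(h-1)$-cell $\tau'\supseteq\tau$ with
\[
|\tau'|\le2^h-2,\qquad \tau'\cap F=\emptyset,\qquad d(C_h(p'),\tau')\ge\frac1{2k}-\frac1{W_0}.
\]
The vector $p$ is \emph{familiar} if, for every $h\in[N]$, each of its $h$-challenges has an answer.

\begin{lemma}\label{lem:familiar}
In any $n$-step sale, the expected number of steps whose price vector is not familiar for the preceding history is at most $2n/W_0$.
\end{lemma}

\begin{proof}
Fix $h$ and put $W=W_{h-1}$. Call a step \emph{$h$-new} if its price vector has an unanswered $h$-challenge. The visits of levels below $h$ divide the sale into periods. The expected number of periods is $1+\Lambda_1+\dots+\Lambda_{h-1}\le W$.

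Consider the level-$h$ visits that occur at $h$-new steps within one period. For the $i$th of them, let $p^i$ be its prices and $(\tau_i,F_i)$ an unanswered challenge. Put
\[
E_i=\bigl(F_i\cup I_{h-1}(C_h(p^i))\bigr)\setminus\tau_i,
\qquad\text{so that}\qquad |E_i|\le(N+1)W^9\le W^{10}/2 .
\]
Suppose $i<i'$ and $\tau_i\cap E_{i'}=\tau_{i'}\cap E_i=\emptyset$. The cell $\tau_i\cup\tau_{i'}$ avoids $F_{i'}$ and agrees with $\tau_i$ on $I_{h-1}(C_h(p^i))$. Visit $i$ is still recent just before visit $i'$. By Lemma~\ref{lem:junta}(b), visit $i$ and this cell answer the challenge $(\tau_{i'},F_{i'})$. So no such pair $i<i'$ exists.

Now pick each tag independently with probability $W^{-10}$. The events ``all of $\tau_i$ and none of $E_i$ is picked'' are pairwise disjoint, and each has probability at least $W^{-10D}/2$. Hence a period contains at most $2W^{10D}$ of these visits.

Whether a step is $h$-new is decided before its buyer is drawn, and a level-$h$ spoiler then arrives with probability $\Lambda_h/n$. So the expected number of $h$-new steps is at most
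\[
\frac n{\Lambda_h}\cdot2W^{10D}\cdot W=2nW^{1-D}\le \frac nW .
\]
Summing over $h$ proves the lemma.
\end{proof}

\subsection{Small sets do not cover the block}

Call $A\subseteq U$ \emph{small} if $p(A)\le1$ for some $p$ that is familiar for some regular history.

\begin{lemma}\label{lem:cover}
The set $U$ is not a union of $k$ small sets.
\end{lemma}

\begin{proof}
Suppose $U=A_1\cup\dots\cup A_k$. For each \emph{color} $i\in[k]$, fix a regular history and a familiar vector $p^i$ with $p^i(A_i)\le1$. We build cells $\emptyset=\tau_0\subseteq\tau_1\subseteq\dots\subseteq\tau_N$, where $\tau_h$ is an $h$-cell with at most $2^h-1$ tags. Stage $h$ also selects a color and a level-$h$ visit from that color's history. We denote the tag and set of this visit by $f_h$ and $X_h$.

\emph{The construction.} At stage $h$, Lemma~\ref{lem:junta}(a) gives a color $i$ with $d(A_i,\tau_{h-1})\ge3/(4k)$. At most $2/\theta_h$ items of $A_i$ lie outside $C_h(p^i)$. They contribute at most $2W_{h-1}/(\theta_h|U|)=2/W_{h-1}\le1/(4k)$ to this density. So $\tau_{h-1}$ and
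\[
F=\bigcup_{t<h}I_{h-1}(X_t)\setminus\tau_{h-1}
\]
form an $h$-challenge for $p^i$. Take an answer, with cell $\tau_h'$, and select its visit. Put $\tau_h=\tau'_h\cup\{f_h\}$. By (R1),
\begin{equation}\label{eq:birth}
d(X_h,\tau_h)\ge\frac1{2k}-\frac2{W_0}.
\end{equation}

Now consider an earlier stage $t<h$. By the choice of $F$, passing from $\tau_{h-1}$ to $\tau'_h$ changes the density of $X_t$ by at most $W_{h-1}^{-2}$. The cell $\tau'_h$ contains $f_t$ and has fewer than $D$ tags. So by \eqref{eq:admissible}, adding $f_h$ lowers that density by at most $\xi$, unless $f_t$ records $f_h$. Thus
\begin{equation}\label{eq:survive}
d(X_t,\tau_h)\ge d(X_t,\tau_{h-1})-\frac2{W_0}\quad\text{unless $f_t$ records $f_h$}.
\end{equation}

Define a forest on $[N]$. The parent of $t$ is the least $h>t$ such that $f_t$ records $f_h$. If there is no such $h$, then $t$ is a root.

\emph{The forest has small degrees.} Let $t$ be a child of $h$. By \eqref{eq:birth} and \eqref{eq:survive},
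\[
d(X_t,\tau_{h-1})\ge\frac1{2k}-\frac{2N}{W_0}\ge\frac1{4k}.
\]
Stages of one color select different visits of one history, so their sets are disjoint. Since $d(U,\tau_{h-1})\le5/4$, the node $h$ has at most $5k$ children of each color. It therefore has at most $R=5k^2$ children. The same argument on $\tau_N$ shows that there are at most $R$ roots.

\emph{The forest is shallow.} Suppose a path toward a root has $k+1$ nodes. Two of them, $t<h$, have the same color. By (T2), the label of $f_h$ lies in a list of $f_t$. The visit of stage $h$ is recent, so it comes after the lower-level visit of stage $t$ in their common history. This contradicts (R2).

Every path toward a root thus has at most $k$ nodes. Hence $N\le R+R^2+\dots+R^k<2R^k=N$, a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:block}]
The size bound and part (a) were proved above. Let $\operatorname{cov}(A)$ be the least number of small sets whose union contains $A$, or $\infty$ if there is no such cover. Define
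\[
w(A)=\frac{\min(\operatorname{cov}(A),k)}k .
\]
This function is monotone and subadditive, with $w(\emptyset)=0$. Lemma~\ref{lem:cover} gives $w(U)=1$.

Consider a step at which the preceding history is regular and the price vector $p$ is familiar. Every $A$ with $p(A)\le1$ is then small, so $w(A)\le1/k$ and the block is not open. By Lemmas~\ref{lem:regular} and~\ref{lem:familiar}, the expected number of other steps is at most $3n/W_0\le\varepsilon n$. This proves part (b).
\end{proof}

\end{document}
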